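# Acceptance Rates Determine the Mixing of the Add-Delete Chain for Strongly Rayleigh Measures and Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma$ be half the smallest stationary acceptance rate, over the $N$ ground set elements, of the add-delete Metropolis chain. We prove that the chain has relaxation time at most $N^{O(1)}/\gamma$ for every strongly Rayleigh measure, and for the standard class of nonsymmetric Determinantal Point Processes. The bound is tight up to the polynomial factor unless some element is almost deterministic. As a consequence, one run of the chain yields a provably correct stopping rule.

## 1 Introduction

The simplest way to sample a random subset of a ground set $V$ is to add or delete one element at a time. For Determinantal Point Processes (DPPs), this chain is sometimes excellent and sometimes useless. Li, Jegelka and Sra [14] observed both behaviours. They traced the failures to concentration of the cardinality, and obtained a general guarantee by mixing in exchange steps. Their work leaves two questions. When are exchange steps needed? Can one tell from the chain's output, without relying on a heuristic diagnostic?

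We answer both questions for two classes of measures $\pi$ on $2^V$, where $|V|=N\ge2$. Write $p_\pi(z)=\sum_S\pi(S)\prod_{i\in S}z_i$ for the generating polynomial.

**Strongly Rayleigh measures.** The measure is *strongly Rayleigh* (SR) if $p_\pi$ has no zero with all $\Im z_i>0$ [6]. This class contains all DPPs with Hermitian kernels, as well as random spanning trees and their projections.

**Nonsymmetric DPPs.** Every real matrix $K$ with operator norm $\|2K-I\|\le1$ defines a DPP, with $p_\pi(z)=\det(I-K+\operatorname{diag}(z)K)$; see [15]. This includes $\pi(S)\propto\det L_S$ whenever $L+L^\top\succeq0$, the usual nonsymmetric model [9], by taking $K=L(I+L)^{-1}$. Such measures may have positive correlations.

We call $\pi$ *admissible* if it belongs to either class.

**Contributions.** A chain cannot mix before it has changed each coordinate. We show that for admissible measures this is essentially the only obstruction. Of all the cuts in the state space, it suffices to inspect the $N$ coordinate cuts, and the loss is polynomial in $N$ however narrow those cuts are (Theorem 1). This is a discrete counterpart of the principle that linear functions control isoperimetry for log-concave densities [13]. We deduce a characterization of warm-start mixing with no assumption on the marginals (Theorem 2). We also show that the time needed to flip every element polynomially often certifies how long to run the chain (Theorem 3).

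## 2 Sampling with Add and Delete Steps

Let $X_a$ be the indicator of $a\in S$. In the theorems we assume that no $X_a$ is constant, since such elements can be discarded.

**The chain.** With probability $1/2$ the chain stays at $S$. Otherwise it picks $a\in V$ uniformly and moves to $S\triangle a$ with probability $\min\{1,\pi(S\triangle a)/\pi(S)\}$. Let $P$ be its transition matrix on the support of $\pi$, and let $t_{\rm rel}$ be its inverse spectral gap. The mixing time from $S_0$ satisfies the standard bound
$$\tau_{S_0}(\varepsilon)\le \Big\lceil t_{\rm rel}\log\frac1{\varepsilon\pi(S_0)}\Big\rceil. \tag{2.1}$$
Define
$$\gamma_a=\sum_{S\not\ni a}\min\{\pi(S),\pi(S\cup a)\},\qquad \gamma=\min_a\gamma_a .$$
At stationarity, a proposal to flip $a$ is accepted with probability $2\gamma_a$. Equivalently, $\gamma_a$ is the error of the best predictor of $X_a$ from the other coordinates.

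**Existing bounds.** Chains that change two coordinates at once mix fast for SR measures [3, 8, 14]. Multi-site chains also mix fast for nonsymmetric DPPs [1]; see [2] for recent work on the skew-symmetric case.

The single-site chain was proposed for DPPs by Kang [12], whose analysis is incorrect [16]. Sufficient conditions for fast mixing were given in [10, 16]. More recently, Chen et al. [7] proved a mixing time of $O((1+\max_aL_{aa})N\log N)$ for symmetric $L$, with an extension to strongly log-concave measures on downward closed families. Their bounds depend on the largest weight ratio over all states, which can be arbitrarily large for a fast chain. In contrast, $\gamma_a$ is an average under $\pi$.

### 2.1 A sharp bound on the relaxation time

**Theorem 1.** *There is an absolute constant $C$ such that every admissible $\pi$ satisfies*
$$2N\max_a\frac{\operatorname{Var}X_a}{\gamma_a}\ \le\ t_{\rm rel}\ \le\ \frac{N^C}{\gamma}.$$

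If the marginals are at least $N^{-O(1)}$ away from $0$ and $1$, then $t_{\rm rel}$ equals $1/\gamma$ up to factors $N^{O(1)}$. This remains true when $\gamma$ is exponentially small.

The proof has three stages. First we find one element whose two conditional measures can be joined by a flow of add and delete steps. Next we condition on such elements recursively, in the spirit of Feder and Mihail [8]. This shows that no region can prevent $a$ from flipping for much longer than $1/\gamma_a$. Finally, we apply that estimate to the change of a function under a two-element move, and so remove such moves from the Dirichlet form.

**Notation.** We write $x\lesssim y$, or $x=O^*(y)$, if $x\le N^Cy$ for an absolute constant $C$. Here $N$ is always the size of the original ground set.

An *edge* is a pair $e=\{S,S\triangle j\}$. Its capacity $c(e)$ is the smaller of the two probabilities, and $\nabla_eg$ is the difference of $g$ across it. Put
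$$\|g\|^2=\mathbb E_\pi g^2,\qquad \mathcal E(g)=\sum_ec(e)(\nabla_eg)^2 .$$
The Dirichlet form of $P$ is $\mathcal E/(2N)$. Since $\mathcal E(X_a)=\gamma_a$, the lower bound in Theorem 1 is immediate. For $|Z|=2$, define $\mathcal E_Z$ like $\mathcal E$, but summing over the pairs $\{S,S\triangle Z\}$.

We use two closure facts: admissibility survives conditioning on coordinates, and admissible measures are *Hurwitz stable*, meaning that $p_\pi(z)\ne0$ when all $\Re z_i>0$.

For SR measures, the first fact is in [6]. The second holds because the homogenization of $p_\pi$ is stable [6], so we may rotate the half-plane.

For DPPs, put $A=2K-I$. Let $\chi=\chi(S)$ be diagonal, with entries $\chi_j=2X_j-1$. On a ground set of size $n$,
$$\pi(S)=2^{-n}\det(I+\chi A),\qquad p_\pi(z)=\det\Big(I+\operatorname{diag}\Big(\frac{z_j-1}{z_j+1}\Big)A\Big)\prod_j\frac{1+z_j}2 .$$
The second formula gives Hurwitz stability. Conditioning on $\chi_i=\sigma$ replaces $A$ by the Schur complement
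$$A'=A_{-i,-i}-\frac{\sigma A_{-i,i}A_{i,-i}}{1+\sigma A_{ii}}.$$
Extend any vector $x'$ to $x$ by setting $x_i=-\sigma A_{i,-i}x'/(1+\sigma A_{ii})$. Then $(Ax)_i=-\sigma x_i$ and $(Ax)_{-i}=A'x'$, so $\|A'\|\le1$.

Hurwitz stability itself is preserved by conditioning and by the maps $S\mapsto S\triangle R$. We record three consequences. Part (a) is the spectral independence argument of [1], included for completeness.

**Claim 1.** *Let $\pi$ be Hurwitz stable.*

*(a) For every $f$, $\operatorname{Var}f\le N\mathcal E(f)+\sum_{|Z|=2}\mathcal E_Z(f)$.*

*(b) Suppose $\pi(S)>0$, and the sets whose size has the same parity as $|S|$ have total mass $m$. Then $\sum_j\pi(S\triangle j)\ge\pi(S)(1-m)/m$.*

*(c) Fix $S$ and distinct $a,b,j$, and put $x_R=\sqrt{\pi(S\triangle R)}$. Then*
$$|x_\emptyset x_{abj}-x_{ab}x_j|\le x_ax_{bj}+x_bx_{aj}.$$

*Proof.* Write $p_\pi=\alpha+z_i\beta$. Solving for $z_i$ shows that $\Re(\alpha\bar\beta)\ge0$ when the other variables lie in the right half-plane, and hence also on its closure.

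(a) Suppose $X_i$ is not constant, and substitute $z_j=t^{\pm1}$ with arbitrary signs. Then $\beta/\alpha$ is analytic with nonnegative real part on $\Re t>0$. By the Schwarz–Pick lemma, its logarithmic derivative at $1$ has modulus at most $1$. This says that
$$\sum_{j\ne i}|\operatorname{Cov}(X_i,X_j)|\le\operatorname{Var}X_i .$$
The correlation matrix therefore has norm at most $2$, so $\sum_i\operatorname{Var}\mathbb E[f\mid X_i]\le2\operatorname{Var}f$. On $n$ elements, this gives $(n-2)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X_i)$. Induction from $n=2$ yields
$$\operatorname{Var}f\le\sum_{|Z|=2}\mathbb E\operatorname{Var}(f\mid X_{V\setminus Z}).$$
In each summand, a pair $S,S'$ agreeing outside $Z$ contributes at most $\min\{\pi(S),\pi(S')\}(f(S)-f(S'))^2$. This proves (a).

(b) We may take $S=\emptyset$. The polynomial $p_\pi(t,\dots,t)/\pi(\emptyset)$ is a product of factors $1+u_lt+v_lt^2$ with $u_l,v_l\ge0$. Consider the ratio of the odd to the even coefficient sum. Under multiplication, ratios $x,y$ combine to $(x+y)/(1+xy)\le x+y$. Hence $(1-m)/m\le\sum_lu_l=\sum_j\pi(\{j\})/\pi(\emptyset)$.

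(c) Unless all the $x_R$ vanish, we may take $S=\emptyset$ and $V=\{a,b,j\}$. Use $\Re(\alpha\bar\beta)\ge0$ for the variable $z_j$, at $z_a=s\sqrt{-1}$ and $z_b=t\sqrt{-1}$ with $s,t>0$:
$$(x_\emptyset^2-x_{ab}^2st)(x_j^2-x_{abj}^2st)+(x_a^2s+x_b^2t)(x_{aj}^2s+x_{bj}^2t)\ge0 .$$
Divide by $st$ and take the infimum over $st$ and $s/t$ separately. The result is $(x_ax_{bj}+x_bx_{aj})^2-(x_\emptyset x_{abj}-x_{ab}x_j)^2\ge0$. ∎

### 2.2 Finding one element that is easy to move

In this subsection $\pi$ is any admissible measure on at most $N$ elements with
$$\rho:=\min\{\pi(|S|\text{ even}),\ \pi(|S|\text{ odd})\}>0 .$$
Fix a parity of mass $\rho$ and call its sets *minority* sets. Every edge has exactly one minority endpoint, so $\gamma_a\le\rho$ for all $a$.

An element $i$ splits the cube into halves $\{X_i=s\}$, $s\in\{0,1\}$, with masses $p_s$ and conditional measures $\pi^s$. For an edge $e=\{S,S'\}$, put
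$$\theta(e)=\begin{cases}\rho/p_s&\text{if $e$ lies in half $s$},\\ \rho&\text{if $e$ flips $i$},\end{cases}\qquad \phi(e)=\sqrt{\theta(e)\pi(S)\pi(S')} .$$
A *flow* is an antisymmetric function $J$ on oriented edges. Its divergence is $\operatorname{div}J(S)=\sum_jJ(S,S\triangle j)$.

**Claim 2.** *There are an element $i$ with $p_0,p_1\gtrsim\rho$ and a flow $J$ such that*
$$\operatorname{div}J=\rho(\pi^1-\pi^0),\qquad |J(e)|\lesssim\phi(e).$$

*Proof for SR measures.* Let $\mu=\mathbb E|S|$ and $P_k=\pi(|S|=k)$. Since $p_\pi(t,\dots,t)$ is real-rooted, $|S|$ has the law of a sum $Y$ of $N$ independent Bernoulli variables $Y_l$. Put
$$m_k=\sum_l\operatorname{Var}(Y_l)\Pr(Y-Y_l=k).$$
Conditioning on $Y_l$ gives $m_k\le N\min\{P_k,P_{k+1}\}$ and $m_{k-1}-m_k=(k-\mu)P_k$.

By [6, Theorem 4.19], if $P_kP_{k+1}>0$, then $\pi$ conditioned on size $k$ is stochastically dominated by $\pi$ conditioned on size $k+1$. Let $\xi_k$ be a coupling of these two measures supported on pairs $S\subset S'$. Send flow $m_k\xi_k(S,S')$ from $S'$ to $S$. The resulting flow $I$ has divergence $(|S|-\mu)\pi(S)$. Bounding $\xi_k$ by the geometric mean of its marginals gives
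$$|I(S,S')|^2\le N^2\,\frac{\min\{P_k,P_{k+1}\}}{\max\{P_k,P_{k+1}\}}\,\pi(S)\pi(S')\lesssim\rho\,\pi(S)\pi(S').$$
For the last step, log-concavity of $(P_k)$ shows that the fraction is largest for a pair containing a mode. For that pair, the numerator is at most $\rho$ and the denominator is at least $1/(N+1)$.

We have $\sum_i\operatorname{Cov}(X_i,|S|)=\operatorname{Var}|S|\ge\rho(1-\rho)$. Choose $i$ with
$$\kappa:=\operatorname{Cov}(X_i,|S|)\ge\rho/(2N).$$
If $\mu_s$ is the mean size under $\pi^s$, then $\kappa=p_0p_1(\mu_1-\mu_0)$. In particular, $p_s\gtrsim\rho$.

Construct flows $I^s$ inside the halves in the same way, using the SR measures $\pi^s$. Then $I-p_0I^0-p_1I^1$ has divergence
$$\sum_sp_s(\mu_s-\mu)\pi^s=\kappa(\pi^1-\pi^0).$$
The minority mass of $\pi^s$ is at most $\rho/p_s$, so $p_s|I^s(e)|\lesssim\phi(e)$. Multiplying the combined flow by $\rho/\kappa\le2N$ gives $J$.

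*Proof for nonsymmetric DPPs.* Let $B=I-AA^\top\succeq0$. For any $i$, define the vector
$$F(S)=2^{-n}\det(\chi)\operatorname{adj}(\chi+A)\,Be_i .$$
Row $j$ of the adjugate does not depend on $\chi_j$. Thus $F_j(S\triangle j)=-F_j(S)$, so $F$ defines a flow. Row $i$ of the identity $(\chi+A)F(S)=\pi(S)Be_i$ reads
$$(\chi_i+A_{ii})F_i(S)+\sum_{j\ne i}A_{ij}F_j(S)=B_{ii}\,\pi(S). \tag{2.2}$$
We also have
$$F_j(S)^2\le B_{ii}\,\pi(S)\pi(S\triangle j). \tag{2.3}$$
By continuity, it suffices to check this when $\|A\|<1$. Let $x^\top$ be row $j$ of $(\chi+A)^{-1}$. Then $A^\top x=e_j-\chi x$, and so
$$x^\top Bx=2\chi_jx_j-1=\pi(S\triangle j)/\pi(S),$$
where the last equality is the matrix determinant lemma. Since $F_j(S)=\pi(S)\,x^\top Be_i$, Cauchy–Schwarz gives (2.3).

Evaluating $p_\pi$ at $(-1,\dots,-1)$ shows that $|\det A|=1-2\rho$. The singular values of $A$ lie in $[0,1]$, so $\operatorname{tr}B\ge1-(\det A)^2\ge2\rho$. Choose $i$ with $B_{ii}\ge2\rho/N$. Both $B_{ii}$ and $A_{ij}^2$, for $j\neq i$, are at most $1-A_{ii}^2=4p_0p_1$. In particular, $p_s\gtrsim\rho$. Set
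$$J(S,S\triangle i)=\frac{2\rho}{B_{ii}}F_i(S),\qquad J(S,S\triangle j)=\frac{2\rho}{B_{ii}}\cdot\frac{A_{ij}F_j(S)}{\chi_i+A_{ii}}\quad(j\ne i).$$
The number $\chi_i+A_{ii}$ equals $2p_1$ on half $1$ and $-2p_0$ on half $0$. Hence $J$ is a flow, (2.2) gives its divergence, and (2.3) gives its size. ∎

Fix $i$ and $J$ from Claim 2, and define
$$w(e)=\min\{c(e),\phi(e)\},\qquad \mathcal D(g)=\sum_ew(e)(\nabla_eg)^2\le\mathcal E(g),$$
$$\delta(g)=\big|\mathbb E_{\pi^1}g^2-\mathbb E_{\pi^0}g^2\big|,\qquad \omega=\rho(\pi^0+\pi^1),\qquad \|g\|_\omega^2=\sum_S\omega(S)g(S)^2 .$$
Note that $\rho\pi\le\omega\lesssim\pi$, and that $\theta(e)\pi(S)\le\omega(S)$ whenever $S\in e$. Also,
$$\|g\|_\omega^2\le2\rho\|g\|^2+\rho\,\delta(g). \tag{2.4}$$

**Claim 3.** *For every $g$,*
$$\sum_{S\text{ minority}}\pi(S)g(S)^2\lesssim\rho\|g\|^2+\mathcal D(g), \tag{2.5}$$
$$\rho\,\delta(g)\le\frac{\rho\|g\|^2}{2N}+O^*(\mathcal D(g)). \tag{2.6}$$

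*Proof.* By Claim 1(b), a minority set $S$ has a neighbour $S'$ with $\pi(S')\ge\pi(S)/(2N\rho)$. The edge $e$ between them has $w(e)\gtrsim\pi(S)$. Therefore
$$\pi(S)g(S)^2\lesssim w(e)(\nabla_eg)^2+\rho\,\pi(S')g(S')^2,$$
and summing gives (2.5).

Let $\Lambda\ge1$. If $S$ is the minority endpoint of $e$, then $|\nabla_e(g^2)|\le\Lambda^{-2}g(S)^2+2\Lambda^2(\nabla_eg)^2$. So (2.5) implies
$$\sum_ew(e)|\nabla_e(g^2)|\lesssim\Lambda^{-2}\|g\|_\omega^2+\Lambda^2\mathcal D(g). \tag{2.7}$$

It remains to handle edges where the flow may far exceed the capacity. Call $e$ *steep* if $\phi(e)>\Lambda c(e)$. Name its endpoints so that $\pi(S)\le\pi(S')$. From $\phi(e)^2\le\pi(S)\omega(S')$ we get
$$w(e)=\pi(S)\le\Lambda^{-2}\omega(S'),\qquad \phi(e)\le\Lambda^{-1}\omega(S').$$
Let $\mathcal B$ be the set of lighter endpoints of steep edges. Using $g(S)^2\le2g(S')^2+2(\nabla_eg)^2$,
$$\sum_{S\in\mathcal B}\pi(S)g(S)^2\lesssim\Lambda^{-2}\|g\|_\omega^2+\mathcal D(g). \tag{2.8}$$

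Let $\tilde g$ equal $0$ on $\mathcal B$ and $g$ elsewhere. We have $\rho\,\delta(g)=|\sum_Sg(S)^2\operatorname{div}J(S)|$ and $|\operatorname{div}J|=\omega\lesssim\pi$. Summation by parts gives
$$\rho\,\delta(g)\lesssim\sum_{S\in\mathcal B}\pi(S)g(S)^2+\sum_e\phi(e)|\nabla_e(\tilde g^2)|.$$
A steep edge contributes at most $\Lambda^{-1}\omega(S')g(S')^2$. On any other edge, $\phi(e)\le\Lambda w(e)$, and $|\nabla_e(\tilde g^2)|$ is at most $|\nabla_e(g^2)|+\sum_{S\in e\cap\mathcal B}g(S)^2$. By (2.7) and (2.8),
$$\rho\,\delta(g)\lesssim\Lambda^{-1}\|g\|_\omega^2+\Lambda^3\mathcal D(g).$$
Insert (2.4) and take $\Lambda$ to be a sufficiently large power of $N$. ∎

### 2.3 Recursive conditioning

Return to the original measure. Fix $Z\subseteq V$ with $|Z|\in\{1,2\}$ and $h:=\sum_{a\in Z}\gamma_a>0$.

A *subcube* $Q$ is obtained by fixing some coordinates. A subscript $Q$ indicates that a quantity is computed for the conditional measure on $Q$. If $\rho_Q>0$, let $i_Q$ be the element from Claim 2, and call $Q$ *terminal* if $i_Q\in Z$.

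Start with $\mathcal T_0=\{2^V\}$. To form $\mathcal T_{t+1}$, split each nonterminal $Q\in\mathcal T_t$ along $i_Q$, and keep the halves with $\rho>0$. The members of $\mathcal T_t$ are disjoint and leave $Z$ free, and $\mathcal T_N$ is empty.

Let $H(Q)$ be the total capacity, under the original $\pi$, of the edges in $Q$ that flip an element of $Z$. It is additive under our splits, and
$$H(Q)\le2\pi(Q)\rho_Q. \tag{2.9}$$
In particular, discarded halves have $H=0$. Define
$$\Psi_t(g)=\sum_{Q\in\mathcal T_t}H(Q)\|g\|_Q^2,$$
so that $\Psi_0(g)=h\|g\|^2$ and $\Psi_N(g)=0$.

A *$Z$-face* is a family $\Phi=\{S:S\cap Z=Z_0\}$. Given $\Phi$, put $q_Q=1$ for nonterminal $Q$. For terminal $Q$, let $q_Q$ be the conditional mass of the half of $Q$ that contains $Q\cap\Phi$.

**Claim 4.** *For all $g$ and $t$,*
$$\Psi_t(g)\lesssim h\|g\|^2+\mathcal E(g). \tag{2.10}$$
*If $u$ vanishes outside a $Z$-face, then*
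$$h\|u\|^2\lesssim\sum_t\sum_{Q\in\mathcal T_t}\frac{H(Q)}{\rho_Q}\,q_Q\mathcal D_Q(u)\lesssim\mathcal E(u). \tag{2.11}$$

*Proof.* By (2.9) and disjointness,
$$\sum_{Q\in\mathcal T_t}\frac{H(Q)}{\rho_Q}\mathcal E_Q(g)\le2\mathcal E(g). \tag{2.12}$$
Splitting $Q$ changes its contribution to $\Psi_t(g)$ by at most $H(Q)\delta_Q(g)$. Hence (2.6) gives
$$\Psi_{t+1}(g)\le\Big(1+\frac1{2N}\Big)\Psi_t(g)+O^*(\mathcal E(g)).$$
Iterating at most $N$ times proves (2.10).

On a terminal $Q$, the function $u$ vanishes on one half, so $\|u\|_Q^2=q_Q\delta_Q(u)$. Thus
$$\Psi_t(u)-\Psi_{t+1}(u)\le\sum_{Q\in\mathcal T_t}H(Q)q_Q\delta_Q(u)\le\frac{\Psi_t(u)}{2N}+O^*\Big(\sum_{Q\in\mathcal T_t}\frac{H(Q)}{\rho_Q}q_Q\mathcal D_Q(u)\Big).$$
Iterate backwards from $\Psi_N=0$, using $(1-\frac1{2N})^{-N}\le2$. This gives the first inequality in (2.11), and (2.12) gives the second. ∎

### 2.4 Removing two-element moves

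**Claim 5.** *For $Z=\{a,b\}$ with $\gamma_a+\gamma_b>0$, every $f$, and every $\Lambda\ge1$,*
$$\mathcal E_Z(f)\lesssim\frac{\Lambda\,\mathcal E(f)}{\gamma_a+\gamma_b}+\frac{\|f\|^2}\Lambda .$$

*Proof.* Treating positive and negative parts separately, we may assume $f\ge0$. Write $S^*=S\triangle Z$. For $\pi(S)>0$, put
$$r(S)=\min\big\{1,\sqrt{\pi(S^*)/\pi(S)}\big\},\qquad D(S)=(f(S)-f(S^*))_+ .$$
Fix a $Z$-face $\Phi$, and let $u=rD$ on $\Phi$ and $u=0$ elsewhere. Summing $\|u\|^2$ over the four faces gives $\mathcal E_Z(f)$. We will show that every $Q$ in the recursion satisfies
$$q_Q\mathcal D_Q(u)\lesssim\Lambda\,\mathcal E_Q(f)+\Lambda^{-1}\rho_Q\|f\|_Q^2. \tag{2.13}$$
This suffices. Indeed, (2.11), (2.12) and (2.10) then give
$$h\|u\|^2\lesssim\Lambda\,\mathcal E(f)+\Lambda^{-1}\sum_t\Psi_t(f)\lesssim\Lambda\,\mathcal E(f)+\Lambda^{-1}h\|f\|^2 .$$

To prove (2.13), work inside $Q$ and drop the subscript. Conditioning does not change $r$. For an edge $\{S,T\}$, write $\ell(S,T)=c(S,T)(f(S)-f(T))^2$. If $U$ is $S\triangle a$ or $S\triangle b$, the path $S,U,S^*$ gives
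$$\min\{\pi(S),\pi(U),\pi(S^*)\}\,D(S)^2\le2\ell(S,U)+2\ell(U,S^*). \tag{2.14}$$

An edge $\{S,U\}$ leaving $\Phi$ contributes at most $c(S,U)r(S)^2D(S)^2$ to $\mathcal D(u)$. This is bounded by (2.14).

Now let $e=\{S,T\}\subseteq\Phi$, with $T=S\triangle j$ and $w=w(e)>0$. Name the endpoints so that $\Delta:=r(S)-r(T)\ge0$. Then
$$|\nabla_eu|\le r(T)\,|D(S)-D(T)|+\Delta\,D(S).$$
The number $w\,r(T)^2$ is at most each of $\pi(S),\pi(T),\pi(S^*),\pi(T^*)$. Therefore
$$w\,r(T)^2(D(S)-D(T))^2\le2\ell(S,T)+2\ell(S^*,T^*).$$

It remains to bound $w\Delta^2D(S)^2$. Dividing Claim 1(c) by $\sqrt{\pi(S)\pi(T)}$ shows that
$$\Delta^2\le\frac{4\pi(U)\pi(U')}{\pi(S)\pi(T)}$$
for one of the choices $(U,U')=(S\triangle a,T\triangle b)$ and $(U,U')=(S\triangle b,T\triangle a)$. There are two cases.

1. *Suppose $w\,\pi(U')\le\Lambda\pi(S)\pi(T)$.* Then $w\Delta^2\le4\Lambda\pi(U)$. Also $w\Delta^2\le w\,r(S)^2\le\min\{\pi(S),\pi(S^*)\}$. By (2.14),
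$$w\Delta^2D(S)^2\le8\Lambda\big(\ell(S,U)+\ell(U,S^*)\big).$$

2. *Suppose $w\,\pi(U')>\Lambda\pi(S)\pi(T)$.* Since $w\le c(e)$, we have $\pi(U')\ge\pi(T)$, and so $c(T,U')\ge w$. Since $w^2\le\theta(e)\pi(S)\pi(T)$, we also have $w\le\theta(e)\pi(U')/\Lambda$. Using $\Delta\,D(S)\le f(S)$ and the path $S,T,U'$,
$$w\Delta^2D(S)^2\le3\ell(S,T)+3\ell(T,U')+3\Lambda^{-1}\theta(e)\pi(U')f(U')^2 .$$
Moreover, $q\,\theta(e)\pi(U')\le\omega(U')$. If $Q$ is nonterminal, this holds because $U'$ lies in the same half as $T$. If $Q$ is terminal, it holds because $q\,\theta(e)=\rho$.

Each set and each edge on the right-hand sides is charged $O(N)$ times, since a charge stays within the cube spanned by $a,b,j$. Summing gives
$$q\,\mathcal D(u)\lesssim\Lambda\,\mathcal E(f)+\Lambda^{-1}\|f\|_\omega^2 .$$
Finally, (2.4) and (2.6) give $\|f\|_\omega^2\lesssim\rho\|f\|^2+\mathcal E(f)$. This proves (2.13). ∎

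*Proof of Theorem 1.* If $\gamma=0$, the chain is reducible and both bounds are infinite. Otherwise let $f$ have mean zero, and insert Claim 5 into Claim 1(a). For $\Lambda$ a sufficiently large power of $N$,
$$\|f\|^2\le O^*(\mathcal E(f)/\gamma)+\tfrac12\|f\|^2 .$$
Rearranging gives the upper bound. ∎

### 2.5 Warm starts

Almost deterministic elements can separate the two bounds in Theorem 1. They do not matter for warm starts. Let $\tau_M(\varepsilon)$ be the largest mixing time over initial distributions bounded by $M\pi$. Put
$$\Gamma(v)=\max\{1/\gamma_a:\operatorname{Var}X_a\ge v\},$$
where an empty maximum is $0$.

**Theorem 2.** *For admissible $\pi$, $M\ge2$ and $0<\varepsilon<1/2$,*
$$\varepsilon N\,\Gamma(2\varepsilon)\ \le\ \tau_M(\varepsilon)\ \lesssim\ \Big(1+\Gamma\Big(\frac{\varepsilon^2}{N^2M^2}\Big)\Big)\log\frac M\varepsilon .$$

Thus a family of admissible measures mixes in time $\operatorname{poly}(N,M,1/\varepsilon)$ if and only if $\Gamma(v)\le\operatorname{poly}(N,1/v)$.

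*Proof.* Suppose $\operatorname{Var}X_a\ge2\varepsilon$. Start from $\pi$ conditioned on the more likely value of $X_a$. The law of the chain stays below $2\pi$, so each step leaves that value with probability at most $\gamma_a/N$. The other value has stationary mass at least $2\varepsilon$. This gives the lower bound.

For the upper bound, let $v=(\varepsilon/NM)^2$ and $0\le f\le M$. If both elements of $Z$ have variance below $v$, then $\mathcal E_Z(f)\le2vM^2$. For all other pairs, apply Claim 5 to $f-\mathbb Ef$. As in Theorem 1, we obtain
$$\operatorname{Var}f\le R\,\mathcal E(f)+2\varepsilon^2,\qquad R=N^{O(1)}(1+\Gamma(v)).$$
The densities $f_t$ of the chain lie in $[0,M]$, and laziness gives $\operatorname{Var}f_{t+1}\le\operatorname{Var}f_t-\mathcal E(f_t)/(2N)$. Hence $\operatorname{Var}f_t\le2\varepsilon^2+Me^{-t/(2NR)}$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}f_t}$, which completes the proof. ∎

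### 2.6 A sampler that chooses its own running time

For general chains, diagnosing convergence is computationally hard [4], and estimating the gap from one path can require visiting every state [11]. Theorem 1 suggests monitoring acceptance rates instead. The difficulty is that a chain which has not mixed might display misleadingly high rates. Inequality (2.10) rules this out.

> **Algorithm 1: Add-delete sampler with a stopping rule**
>
> **Require:** admissible $\pi$, a start $S_0$, $\varepsilon\in(0,1)$, and a bound $\mathcal L\ge\log\frac2{\varepsilon\pi(S_0)}$
>
> 1. Run the chain from $S_0$ until every element has been flipped at least $m=\lceil N^{C_1}\mathcal L\rceil$ times. Let $\hat t$ be the number of steps taken.
> 2. Restart from $S_0$, run $\lceil N^{C}\mathcal L\,\hat t\,\rceil$ steps, and return the final set.

Here $C$ is the constant in Theorem 1, and $C_1$ is a sufficiently large absolute constant.

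**Theorem 3.** *If $\gamma>0$, then*
$$\Pr(\hat t\le1/\gamma)\le\varepsilon/2,\qquad \mathbb E\,\hat t\lesssim\mathcal L/\gamma .$$
*Consequently, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$, and the algorithm takes $N^{O(1)}\mathcal L^2/\gamma$ steps in expectation.*

*Proof.* Fix $a$, and run the recursion of Section 2.3 with $Z=\{a\}$. We first show that for $g\ge0$,
$$\mathcal F(g):=\sum_{S\not\ni a}c(S,S\cup a)\,g(S)g(S\cup a)\le R\big(\gamma_a\|g\|^2+\mathcal E(g)\big), \tag{2.15}$$
where $R=N^{O(1)}$.

Each edge of positive capacity that flips $a$ lies in exactly one terminal $Q$. Let $S$ be its minority endpoint in $Q$. Then the product of the two values of $g$ is at most $2g(S)^2+(\nabla_eg)^2$. By (2.5), the edges in $Q$ contribute
$$O^*\big(\pi(Q)\rho_Q\|g\|_Q^2+\pi(Q)\mathcal E_Q(g)\big).$$
Applying (2.6) to $X_a$ in $Q$ gives $\pi(Q)\rho_Q\lesssim H(Q)$. So $\mathcal F(g)\lesssim\sum_t\Psi_t(g)+\mathcal E(g)$, and (2.10) gives (2.15).

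We now use the standard tilted operator. Let $n_a(t)$ count the flips of $a$ in $t$ steps. Obtain $P_y$ from $P$ by multiplying the transitions that flip $a$ by $y\ge0$. This operator is self-adjoint in $L^2(\pi)$ and has nonnegative entries, so its norm is the largest Rayleigh quotient over $g\ge0$. Moreover,
$$\langle g,P_yg\rangle=\|g\|^2-\frac{\mathcal E(g)}{2N}+\frac{y-1}N\mathcal F(g),\qquad \mathbb E\,y^{n_a(t)}=(P_y^t\mathbf 1)(S_0)\le\frac{\|P_y\|^t}{\sqrt{\pi(S_0)}} .$$

For $y=1+1/(2R)$, inequality (2.15) gives $\|P_y\|\le1+\gamma_a$. Choose $a$ with $\gamma_a=\gamma$. By Markov's inequality,
$$\Pr(\hat t\le1/\gamma)\le e\,\pi(S_0)^{-1/2}y^{-m}\le\varepsilon/2$$
when $C_1$ is large enough.

For the other direction, let $a$ be arbitrary. The operator $P_0$ is block diagonal over the two values of $X_a$. Applying (2.11) to each block gives $\|P_0\|\le1-\gamma/R'$ with $R'=N^{O(1)}$. Since $P_{1/2}=(P+P_0)/2$,
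$$\Pr(n_a(t)<m)\le2^m\,\pi(S_0)^{-1/2}e^{-t\gamma/(2R')}.$$
A union bound over $a$, summed over $t$, gives $\mathbb E\,\hat t\lesssim\mathcal L/\gamma$.

When $\hat t>1/\gamma$, Theorem 1 and (2.1) show that the second run has error at most $\varepsilon/2$. The two errors sum to at most $\varepsilon$. ∎

**Remarks.** The exponents in our proof are large, and we have not optimized them. We do not know whether $t_{\rm rel}=O(N/\gamma)$. Only Claim 2 uses more than Hurwitz stability. A proof of that claim for all Hurwitz stable measures would extend the three theorems to that class.

## 3 Examples

**A test on the kernel.** For a real kernel with $\|2K-I\|\le1$, put $d_a=(K-KK^\top)_{aa}=B_{aa}/4$. Then
$$\min_ad_a\ \le\ \gamma\ \le\ 2\sum_ad_a . \tag{3.1}$$
The upper bound is $\gamma\le\rho\le\operatorname{tr}B/2$. For the lower bound, sum (2.2) over $S$ with $i=a$. The antisymmetric terms cancel, leaving $B_{aa}=\sum_S\chi_aF_a(S)$. By (2.3) and Cauchy–Schwarz, this is at most $2\sqrt{B_{aa}\gamma_a}$. Hence $\gamma_a\ge d_a$.

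If $K$ is symmetric with eigenpairs $(\lambda_k,v_k)$, then $d_a=\sum_k\lambda_k(1-\lambda_k)v_k(a)^2$. So the relaxation time is polynomial as soon as *one* eigenvalue lies in $[\frac14,\frac34]$ and has an eigenvector whose entries all have modulus at least $N^{-O(1)}$. All other eigenvalues may equal $0$ or $1$. In that case the cardinality takes only two values, and $L$ need not exist.

If $K$ is symmetric and circulant with $1/N\le K_{aa}\le1-1/N$, then the $d_a$ are equal and sum to $\operatorname{Var}|S|$. Thus $t_{\rm rel}=1/\operatorname{Var}|S|$ up to factors $N^{O(1)}$. For these processes, the explanation of slow mixing proposed in [14] is the whole story.

**Spanning trees.** Fix distinct vertices $s,t$ in a connected graph with $N$ edges. Let $\pi$ be uniform over the spanning trees together with the two-component spanning forests separating $s$ from $t$. This is a projection of a spanning tree measure, so it is SR, and trees carry at least a fraction $1/(N+1)$ of its mass. An edge $a$ can be deleted from a tree exactly when it lies on the $s$–$t$ path. Therefore
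$$t_{\rm rel}\lesssim\max_a\ \Pr(a\text{ lies on the $s$–$t$ path of a uniform spanning tree})^{-1}.$$

**Rare elements.** The lower bound in Theorem 1 need not be tight when marginals are extreme. Let $p_\pi$ be proportional to the multiaffine part of
$$(z_1+xz_3+xz_4)(z_2+xz_3+x)(1+xz_4),\qquad x\downarrow0 .$$
Taking multiaffine parts preserves stability [5], so $\pi$ is SR. Every $\gamma_a$ and every $\operatorname{Var}X_a$ has order $x$. The set $\{2,3\}$ also has mass of order $x$, but its neighbours have mass $O(x^2)$. Thus $t_{\rm rel}$ has order $1/\gamma$, although every ratio $\operatorname{Var}X_a/\gamma_a$ is bounded.

**Log-submodularity is not enough.** Split $V$ into two equal parts, and let $\pi$ be uniform over the sets contained in one part. This measure is log-submodular and has $\gamma\ge1/4$. Every passage between the parts goes through the empty set, so the relaxation time is exponential in $N$.

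## References

[1] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *STOC*, 2021.

[2] N. Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.

[3] N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

[4] N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089, 2010.

[5] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. II. *Communications on Pure and Applied Mathematics*, 62, 2009.

[6] J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

[7] X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

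[8] T. Feder and M. Mihail. Balanced matroids. *STOC*, 1992.

[9] M. Gartrell, V.-E. Brunel, E. Dohmatob, and S. Krichene. Learning nonsymmetric determinantal point processes. *NeurIPS*, 2019.

[10] A. Gotovos, H. Hassani, and A. Krause. Sampling from probabilistic submodular models. *NIPS*, 2015.

[11] D. Hsu, A. Kontorovich, D. Levin, Y. Peres, and C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367, 2017.

[12] B. Kang. Fast determinantal point process sampling with application to clustering. *NIPS*, 2013.

[13] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

[14] C. Li, S. Jegelka, and S. Sra. Fast sampling for strongly Rayleigh measures with application to determinantal point processes. arXiv:1607.03559, 2016.

[15] A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv preprint, 2024.

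[16] P. Rebeschini and A. Karbasi. Fast mixing for discrete point processes. *COLT*, 2015.
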